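\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Optimal Scheduling of Dynamic Transport\\ by Maximizing a Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow-based model can traverse the linear interpolation of a transport map at any rate, and this rate affects the regularity of its velocity field. Tsimpos, Ren, Zech and Marzouk found the schedule that minimizes the spatial Lipschitz constant uniformly in time, and showed that it improves exponentially on the identity schedule. Their proof takes two $\Gamma$-limits and then solves a piecewise differential equation. We give a short proof of the same result under the same assumptions. We bound the stretching of the flow forward from the initial time and backward from the final time. When the two bounds are multiplied, time cancels, and the optimal cost appears as the logarithm of the maximum of a \emph{quadratic polynomial} on $[0,1]$. The equality case is the closed form of the optimal schedule, and it also shows that this schedule is unique. The argument needs only the spectral theorem and elementary calculus, and it treats all parameter regimes at once.
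\end{abstract}

\noindent\textbf{Keywords:} Measure transport, flow-based models, interpolation schedules, Lipschitz regularity

\section{Introduction}

Many methods for sampling and generative modeling describe a target distribution $\nu$ through a map $T$ that carries a simple distribution $\mu$ onto it. In dynamic methods, $T$ is produced by a velocity field $v$: one solves
\begin{equation}\label{eq:flow}
\frac{d}{dt}X(x,t)=v(X(x,t),t),\qquad X(x,0)=x,\qquad t\in[0,1],
\end{equation}
and requires $X(\cdot,1)=T$. Many fields produce the same map. Errors in $v$ can be amplified by the exponential of its spatial Lipschitz constant, so one would like to choose a field for which that constant is small.

\subsection{Challenges and motivations}

\citet{TRZM} study this choice among the flows $x\mapsto(1-\tau(t))x+\tau(t)T(x)$, where the \emph{schedule} $\tau$ increases from $0$ to $1$. Their main theorem, which they state in several parts, identifies an optimal schedule through an ODE, gives it in closed form, and computes its cost. The answer depends on only two numbers, the extreme eigenvalues of $\nabla T$.

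The proof is much longer than this answer suggests. The cost is a supremum, so it is first replaced by $L^{2p}$ functionals. These are regularized again to justify their Euler--Lagrange equations. Both approximations are removed by $\Gamma$-convergence, the Arzel\`a--Ascoli theorem and ODE stability estimates. Finally, the limiting ODE is solved on two intervals and the pieces are matched. The authors remark that this ODE could have been guessed, but that a guess does not prove optimality. This leads to our question: \emph{is there a direct lower bound on the cost whose equality case is the closed-form schedule?}

\subsection{Our contributions}

\begin{itemize}
\item We give such a bound. It is the product of two exponential growth bounds, one from each end of the time interval. Optimality, the closed form, the optimal cost and uniqueness follow together (Theorem~\ref{thm:main}).
\item We show that the three regimes of \citet{TRZM} are the three places where a quadratic can attain its maximum on an interval (Corollary~\ref{cor:cases}). The same formula gives the exponential improvement with explicit constants for every admissible map (Corollary~\ref{cor:exp}).
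\item Our proof does not use the $L^{2p}$ problems. So that every theorem in Section~3 of \citet{TRZM} is covered, we also prove their statements about those problems (Theorem~\ref{thm:relax}).
\end{itemize}

\subsection{Related work}

The problem and its solution are due to \citet{TRZM}. Our Lemma~\ref{lem:profile} is their reduction to extreme eigenvalues, which we reprove by the same diagonalization. They take the invertibility of the interpolating maps from \citet{MRZ}; we prove this too. We rely on no result of either paper.

The closest argument to ours is that of \citet{CVX}, who minimize an averaged squared Lipschitz constant for stochastic interpolants. For Gaussian targets they write the Jacobian of the drift as a logarithmic derivative and apply the Cauchy--Schwarz inequality. \citet[Appendix~K.4.2]{BKHOP} recover that schedule, with uniqueness, for a worst-case Lipschitz criterion over a class of Gaussians. In these results a single extreme eigenvalue determines the optimum. Here dilation and contraction compete, and the additional idea is to integrate two logarithmic derivatives from opposite endpoints.

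It is classical that a path is traversed most cheaply at constant speed, that is, by inverting the primitive of a local cost. \citet[Section~3.1]{WCDS} use this principle for diffusion schedules, and the same construction appears in \citet{CVX} and \citet{DY}. We use it for Theorem~\ref{thm:relax}. It could also replace the $\Gamma$-limits in the main theorem. However, it describes the optimum implicitly: one must still determine which eigenvalue is active where, integrate piecewise, and invert. The product bound gives the explicit value and schedule directly.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. A dot denotes a derivative in the time $t$, and a prime denotes a derivative in the interpolation parameter $u$. The set $\Omega\subset\R^d$ is compact and convex with nonempty interior; the last property is automatic if $\Omega$ carries an absolutely continuous probability measure. Jacobians at boundary points are defined by continuous extension.

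\subsection{Transport maps}

The measures enter only through $T$, on which we make the assumptions of \citet{TRZM}.

\begin{assumption}\label{as:spd}
$T\in C^1(\Omega;\R^d)$, and $\nabla T(x)$ is symmetric positive definite at every $x\in\Omega$.
\end{assumption}

\begin{assumption}\label{as:nontrivial}
At some point of $\Omega$, some eigenvalue of $\nabla T$ differs from $1$.
\end{assumption}

\noindent Both are in force throughout. Let $1+f(x)$ and $1+g(x)$ be the largest and smallest eigenvalues of $\nabla T(x)$. These are continuous in $x$, so we may set
\[
f^*=\max_\Omega f,\qquad g_*=\min_\Omega g,\qquad a=1+f^*,\qquad b=1+g_*,\qquad \kappa=\max\{a,1/b\}.
\]
The assumptions give $0<b\le a$ and $\kappa>1$. In \citet{TRZM}, $a$ and $b$ are called $\sigma^*_{\max}$ and $\sigma^*_{\min}$.

For $u\in[0,1]$, let $T_u=(1-u)\,\mathrm{id}+uT$. This map is injective by Lemma~\ref{lem:profile} below. The flow $u\mapsto T_u$ has velocity field $v(\cdot,u)=(T-\mathrm{id})\circ T_u^{-1}$, and we write
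\[
\ell(u)=\sup_{y\in T_u(\Omega)}\|\nabla v(y,u)\|.
\]

\subsection{Schedules}

A \emph{schedule} is a nondecreasing function $\tau\in C^1([0,1])$ with $\tau(0)=0$ and $\tau(1)=1$. The flow $t\mapsto T_{\tau(t)}$ has velocity field $\dot\tau(t)\,v(\cdot,\tau(t))$. The problem is to minimize, over all schedules, the cost
\begin{equation}\label{eq:cost}
\Lambda[\tau]=\sup_{t\in[0,1]}\dot\tau(t)\,\ell(\tau(t)).
\end{equation}

\section{Main Results}

Everything is expressed through two positive affine functions on $[0,1]$:
\[
A(u)=1+uf^*,\qquad B(u)=\frac{1+ug_*}{b},\qquad\text{so that}\quad A(0)=B(1)=1.
\]
One may think of $A(u)$ as the largest stretching factor of the flow from $0$ forward to $u$, and of $B(u)$ as that of the flow from $1$ backward to $u$. The function $\ell$ is the larger of the two stretching rates. Put $\phi_u(z)=z/(1+uz)$.

\begin{lemma}\label{lem:profile}
For each $u\in[0,1]$, the map $T_u$ is injective and
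\begin{equation}\label{eq:profile}
\ell(u)=\max_{x\in\Omega}\max\bigl\{|\phi_u(f(x))|,\,|\phi_u(g(x))|\bigr\}
=\max\Bigl\{\frac{A'(u)}{A(u)},\,-\frac{B'(u)}{B(u)}\Bigr\}>0.
\end{equation}
Moreover, $\ell(u)=\Lip(v(\cdot,u))$, whether or not $T_u(\Omega)$ is convex.
\end{lemma}

\noindent See Appendix~\ref{app:profile} for the proof. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $c$ maximize $AB$ on $[0,1]$, and put
\[
K=A(c)B(c)=\max_{0\le u\le1}\frac{(1+uf^*)(1+ug_*)}{1+g_*},\qquad t_0=\frac{\ln A(c)}{\ln K}.
\]
Then $K>1$, $t_0\in[0,1]$, and the minimum of $\Lambda$ over all schedules is $\ln K$. It is attained by exactly one schedule $\tau_\infty$, given by $\tau_\infty(t_0)=c$ and
\begin{equation}\label{eq:closed}
\tau_\infty(t)=\frac{K^t-1}{f^*}\quad\text{for }0\le t<t_0,\qquad
\tau_\infty(t)=\frac{bK^{1-t}-1}{g_*}\quad\text{for }t_0<t\le1.
\end{equation}
Moreover, $\tau_\infty$ is the only $C^1$ function $[0,1]\to[0,1]$ that satisfies
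\begin{equation}\label{eq:ode}
\dot\tau=\frac{1}{Z\,\ell(\tau)},\qquad\tau(0)=0,\qquad\tau(1)=1
\end{equation}
for some constant $Z$, and $Z=1/\ln K=\int_0^1\ell(\tau_\infty(t))^{-1}\,dt$.
\end{theorem}

\noindent The full proof is in Appendix~\ref{app:main}, and its idea is as follows. By \eqref{eq:profile}, a schedule of cost $L$ satisfies
\[
A(\tau(t))\le e^{Lt}\qquad\text{and}\qquad B(\tau(t))\le e^{L(1-t)}.
\]
Multiplying gives $AB\le e^L$ on all of $[0,1]$, that is, $L\ge\ln K$. Formula \eqref{eq:closed} says that the first bound is an equality until $\tau$ reaches $c$, and the second is an equality afterwards.

Locating the maximum of the quadratic puts the theorem in its original form.

\begin{corollary}\label{cor:cases}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] We have $g_*<0<f^*$, and $u_0=-\frac12\bigl(\frac1{f^*}+\frac1{g_*}\bigr)$ lies in $[0,1]$. Then $c=u_0$, and \eqref{eq:closed} and $\Lambda[\tau_\infty]=\ln K$ hold with
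\begin{equation}\label{eq:vertex}
K=\frac1{4b}\Bigl(2-\frac{f^*}{g_*}-\frac{g_*}{f^*}\Bigr)=\frac{(a-b)^2}{4b(a-1)(1-b)},\qquad
t_0=\frac{\ln\bigl[\frac12(1-f^*/g_*)\bigr]}{\ln K}.
\end{equation}
\item[(ii)] Case (i) fails and $a+b>2$. Then $\tau_\infty(t)=(a^t-1)/(a-1)$ and $\Lambda[\tau_\infty]=\ln a$.
\item[(iii)] Case (i) fails and $a+b<2$. Then $\tau_\infty(t)=(b^t-1)/(b-1)$ and $\Lambda[\tau_\infty]=-\ln b$.
\end{enumerate}
Case (i) occurs if and only if the expressions in \eqref{eq:vertex} define a real number $t_0\in[0,1]$.
\end{corollary}

\noindent The exponential improvement needs no such case distinction.

\begin{corollary}\label{cor:exp}
The identity schedule $\bar\tau(t)=t$ and the optimal schedule satisfy
\[
\Lambda[\bar\tau]=\max\Bigl\{a-1,\frac{1-b}{b}\Bigr\}=\kappa-1,\qquad
\ln\kappa\le\Lambda[\tau_\infty]\le2\ln\kappa.
\]
In particular, if $a\ge2$ and $1/b\ge2$, then $\Lambda[\bar\tau]$ is within a factor $2$ of $\max\{a,1/b\}$, and $\Lambda[\tau_\infty]$ is within a factor $2$ of $\ln a-\ln b$.
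\end{corollary}

\noindent Both corollaries are proved in Appendix~\ref{app:cor}. This completes the solution of the scheduling problem.

\citet{TRZM} also obtain $\tau_\infty$ as a subsequential $L^2$ limit of minimizers of
\[
J_p[\tau]=\int_0^1\bigl(\dot\tau\,w_p(\tau)\bigr)^{2p}\,dt,\qquad
w_p(u)=\Bigl(\int_\Omega\phi_u(f(x))^{2p}+\phi_u(g(x))^{2p}\,dx\Bigr)^{\frac1{2p}},
\]
over $\mathcal T_2=\{\tau\in H^1([0,1]):\tau(0)=0,\ \tau(1)=1\}$. Where $\tau$ leaves $[0,1]$ the integrand may be infinite; there we use only that it is nonnegative. Their statements hold in the following stronger form.

\begin{theorem}\label{thm:relax}
For each integer $p\ge1$, the functional $J_p$ has a unique minimizer $\tau_p$ in $\mathcal T_2$. It is a schedule, and it is the unique solution of \eqref{eq:ode} with $w_p$ in place of $\ell$, the constant being $Z_p=\int_0^1w_p(\tau_p(t))^{-1}\,dt$. As $p\to\infty$, the whole sequence $\tau_p$ converges uniformly to $\tau_\infty$.
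\end{theorem}

\noindent Appendix~\ref{app:relax} contains the proof.

\begin{remark}
The results in Section~3 of \citet{TRZM} correspond to ours as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Their result & Here\\
\midrule
Eigenvalue formula for $\Lambda$ & Lemma~\ref{lem:profile}\\
Optimality of the solution of the limiting ODE & Theorem~\ref{thm:main}\\
Closed form and optimal cost & Theorem~\ref{thm:main}, Corollary~\ref{cor:cases}\\
Cost of the identity schedule and asymptotics & Corollary~\ref{cor:exp}\\
Existence, ODE and limits of the $L^{2p}$ minimizers & Theorem~\ref{thm:relax}\\
\bottomrule
\end{tabular}
\end{center}
In case (i), the second branch of \eqref{eq:closed} expands to
\[
\frac12\Bigl(\frac1{g_*}-\frac1{f^*}\Bigr)\Bigl(\frac{2(1+g_*)}{1-g_*/f^*}\Bigr)^{t}\Bigl(\frac{1-f^*/g_*}{2}\Bigr)^{1-t}-\frac1{g_*}.
\]
This agrees with the formula in their appendix. The main text of their arXiv version has $g_*/f^*$ in the last factor, which is a misprint.
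\end{remark}

\section{Examples}

\subsection{Uniform scaling}

Let $T(x)=\theta x+x_0$ with $\theta>0$ and $\theta\ne1$, as in transport between univariate Gaussians. Then $a=b=\theta$, and $AB=A^2/\theta$ is monotone, so its maximum is at an endpoint. The optimal schedule is $(\theta^t-1)/(\theta-1)$. Its cost is $|\ln\theta|$, compared with $\max\{\theta,1/\theta\}-1$ for the identity schedule.

\subsection{Simultaneous dilation and contraction}

Suppose that $a=1/b=\kappa$. Then $B(u)=A(1-u)$, so $c=t_0=\frac12$, and the cost falls from $\kappa-1$ to $2\ln\frac{\kappa+1}{2}$. Letting $\kappa\to\infty$ shows that the constant in the bound $\Lambda[\tau_\infty]\le2\ln\kappa$ cannot be lowered. The first branch of \eqref{eq:closed} is convex and the second is concave, which is the sigmoid shape observed by \citet{TRZM}.

\section{Discussion}

Forward and backward growth bounds also apply to flows that leave the linear interpolation. Suppose that any field realizes $T$ through \eqref{eq:flow} and is $L$-Lipschitz in space at all times. Gr\"onwall's inequality gives
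\[
e^{-L}\|x-y\|\le\|T(x)-T(y)\|\le e^L\|x-y\|,
\]
so $L\ge\ln\kappa$. By Corollary~\ref{cor:exp}, the optimal schedule is therefore within a factor $2$ of the best possible velocity field for $T$. In cases (ii) and (iii) we have $K=\kappa$, and no field does better. We do not determine the exact optimum over all fields in case (i).

\appendix

\section{Proofs of main results}

\subsection{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

For $x,y\in\Omega$, let $M=\int_0^1\nabla T(y+r(x-y))\,dr$. This matrix is symmetric with spectrum in $[b,a]$, and $T(x)-T(y)=M(x-y)$. Hence $T_u(x)-T_u(y)=(I+u(M-I))(x-y)$. The matrix on the right is positive definite, so $T_u$ is injective and
\begin{equation}\label{eq:diff}
v(T_u(x),u)-v(T_u(y),u)=N\bigl(T_u(x)-T_u(y)\bigr),\qquad N=(M-I)\bigl(I+u(M-I)\bigr)^{-1}.
\end{equation}
By the inverse function theorem and the chain rule, $\nabla v(T_u(x),u)$ is the matrix $N$ obtained from $M=\nabla T(x)$.

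The matrix $N$ is symmetric, and its eigenvalues are $\phi_u(\sigma-1)$, where $\sigma$ runs over the eigenvalues of $M$. The function $\phi_u$ is increasing on $(-1,\infty)$, so $\|N\|$ is attained at an extreme eigenvalue of $M$. This gives the first equality in \eqref{eq:profile}. Since $g_*\le g\le f\le f^*$ and both outer bounds are attained, the same monotonicity gives
\[
\ell(u)=\max\{|\phi_u(f^*)|,|\phi_u(g_*)|\}=\max\{\phi_u(f^*),-\phi_u(g_*)\}=\max\{A'/A,\,-B'/B\}.
\]
This is positive because $f^*$ and $g_*$ are not both zero.

Finally, $\|N\|\le\ell(u)$ for all $x,y$, so \eqref{eq:diff} gives $\Lip(v(\cdot,u))\le\ell(u)$. Conversely, the Lipschitz constant bounds $\|\nabla v(T_u(x),u)\|$ for interior $x$, and by continuity for all $x\in\Omega$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The endpoint values of $AB$ are $1/b$ and $a$, so $K\ge\kappa>1$.

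\paragraph{Lower bound.}
Let $\tau$ be a schedule of cost $L$, and choose $s$ with $\tau(s)=c$. By \eqref{eq:cost} and \eqref{eq:profile},
\[
\frac{d}{dt}\ln A(\tau(t))\le L,\qquad-\frac{d}{dt}\ln B(\tau(t))\le L.
\]
Integrate the first inequality over $[0,s]$ and the second over $[s,1]$, and add:
\[
\ln K=\ln A(c)+\ln B(c)\le Ls+L(1-s)=L.
\]
If $L=\ln K$, nothing is lost in either integration. Then $A(c)=K^s$, so $s=t_0$, and
\begin{equation}\label{eq:equality}
\tau(t_0)=c,\qquad A(\tau(t))=K^t\ \text{ on }[0,t_0],\qquad B(\tau(t))=K^{1-t}\ \text{ on }[t_0,1].
\end{equation}

\paragraph{Attainment.}
The function $\ln A+\ln B$ is concave and is maximal at $c$. Its derivative $A'/A+B'/B$ is therefore nonnegative on $[0,c)$ and nonpositive on $(c,1]$. By \eqref{eq:profile},
\begin{equation}\label{eq:active}
\ell=A'/A\ \text{ on }[0,c),\qquad\ell=-B'/B\ \text{ on }(c,1].
\end{equation}
Since $\ell>0$, the function $A$ increases strictly from $1$ to $K^{t_0}$ on $[0,c]$, and $B$ decreases strictly from $K^{1-t_0}$ to $1$ on $[c,1]$. (Either interval may be a point.) Thus $t_0\in[0,1]$, and \eqref{eq:equality} has exactly one nondecreasing solution $\tau_\infty:[0,1]\to[0,1]$. It is continuous, runs from $0$ to $1$, and is given by \eqref{eq:closed}.

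Taking logarithmic derivatives in \eqref{eq:equality} and using \eqref{eq:active}, we get
\[
\dot\tau_\infty(t)=\frac{\ln K}{\ell(\tau_\infty(t))}\qquad\text{for }t\ne t_0.
\]
The right side is continuous on $[0,1]$, so the mean value theorem extends the identity to $t_0$. Hence $\tau_\infty$ is a schedule of cost $\ln K$. By the lower bound and its equality case, it is the unique minimizer.

\paragraph{The ODE.}
We have just seen that $\tau_\infty$ solves \eqref{eq:ode} with $1/Z=\ln K$. Every solution has the same constant, since $1/Z=\int_0^1\ell(\tau)\dot\tau\,dt=\int_0^1\ell(u)\,du$. So every solution is a schedule of cost $\ln K$, and equals $\tau_\infty$. Integrating \eqref{eq:ode} over $[0,1]$ gives the other expression for $Z$. \qed

\subsection{Proofs of Corollaries~\ref{cor:cases} and~\ref{cor:exp}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
We have $b\,(AB)'(u)=f^*+g_*+2uf^*g_*$. If $g_*<0<f^*$, then $AB$ is a concave parabola on $\R$ with vertex $u_0$, and
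\[
A(u_0)=\tfrac12(1-f^*/g_*)>0,\qquad bB(u_0)=\tfrac12(1-g_*/f^*)>0.
\]
This gives (i).

At a zero $u\in[0,1]$ of $(AB)'$ we have $A'/A=-B'/B=\ell>0$, which forces $g_*<0<f^*$ and $u=u_0$. So if (i) fails, $(AB)'$ has no zero in $[0,1]$ and keeps the sign of $f^*+g_*=a+b-2\ne0$. A positive sign gives $c=t_0=1$ and $K=a$. A negative sign gives $c=t_0=0$ and $K=1/b$. Substituting in \eqref{eq:closed} proves (ii) and (iii).

For the last claim, the expression for $K$ in \eqref{eq:vertex} is defined and positive only if $g_*<0<f^*$. In that case the expression for $t_0$ equals $\ln A(u_0)/(\ln A(u_0)+\ln B(u_0))$, whose denominator is at least $\ln\kappa>0$. This ratio lies in $[0,1]$ exactly when $A(u_0)\ge1$ and $B(u_0)\ge1$, that is, when $0\le u_0\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Both $A'/A$ and $B'/B$ are nonincreasing, so $\Lambda[\bar\tau]=\max\ell=\max\{f^*,-g_*/b\}=\kappa-1$. The affine functions $A$ and $B$ are at most $\kappa$ at both endpoints, so $K\le\kappa^2$, and we already know that $K\ge\kappa$. If $a\ge2$ and $1/b\ge2$, then $\kappa/2\le\kappa-1\le\kappa$ and $\ln\kappa\le\ln a-\ln b\le2\ln\kappa$, which gives the last sentence.
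\end{proof}

\subsection{Proof of Theorem~\ref{thm:relax}}\label{app:relax}

The functions $f$ and $g$ are continuous and not both identically zero, and every nonempty relatively open subset of $\Omega$ has positive measure. Hence $w_p$ is continuous and positive on $[0,1]$. Put $W_p(u)=\int_0^uw_p$. By integration, \eqref{eq:ode} with $w_p$ in place of $\ell$ is equivalent to
\[
W_p(\tau(t))=t\,W_p(1),\qquad 1/Z_p=W_p(1).
\]
It therefore has exactly one solution $\tau_p$. This is a schedule with $J_p[\tau_p]=W_p(1)^{2p}$, and integrating the ODE gives the stated formula for $Z_p$.

Now take any $\tau\in\mathcal T_2$; it is absolutely continuous. Let $s$ be the first time at which $\tau=1$, and let $r$ be the last time before $s$ at which $\tau=0$. Then $\tau([r,s])=[0,1]$, and H\"older's inequality gives
\[
W_p(1)=\int_r^s\dot\tau\,w_p(\tau)\,dt\le(s-r)^{1-\frac1{2p}}J_p[\tau]^{\frac1{2p}}\le J_p[\tau]^{\frac1{2p}}.
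\]
Equality forces $[r,s]=[0,1]$ and $\dot\tau\,w_p(\tau)=W_p(1)$ almost everywhere, so that $\tau=\tau_p$. Thus $\tau_p$ is the unique minimizer.

For fixed $u$, the number $w_p(u)$ is the $L^{2p}$ norm of a function on two disjoint copies of $\Omega$. By \eqref{eq:profile} and continuity, the $L^\infty$ norm of that function is $\ell(u)$. Hence $w_p\to\ell$ pointwise and $w_p\le\max\{1,2|\Omega|\}\,\ell$, where $|\Omega|$ is the Lebesgue measure of $\Omega$. By dominated convergence, $\delta_p=\int_0^1|w_p-\ell|\to0$.

Put $W(u)=\int_0^u\ell$. Then $|W_p-W|\le\delta_p$ on $[0,1]$, and $W(\tau_\infty(t))=tW(1)$ by \eqref{eq:ode}. For every $t\in[0,1]$,
\begin{align*}
(\min\ell)\,|\tau_p(t)-\tau_\infty(t)|
&\le|W(\tau_p(t))-tW(1)|\\
&\le|W(\tau_p(t))-W_p(\tau_p(t))|+t\,|W_p(1)-W(1)|\le2\delta_p.
\end{align*}
Since $\min\ell>0$, the convergence is uniform. \qed

\end{document}
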